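# Consistency implies qualitative robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency and qualitative robustness are usually treated as separate demands on an estimator. We show that, for dependent data, the first implies the second. The historical estimator of a law-invariant monetary risk measure is strongly consistent for all regime-switching sequences with marginal law $\mu$ if and only if it is consistent for i.i.d. data and $\psi$-robust at $\mu$, on the support of $\mu$, for some $\mu$-integrable weight function $\psi$. Convexity is not needed. Thus the weighted robustness of Krätschmer, Schied and Zähle is forced by consistency. More generally, every sequence of symmetric continuous estimators on a Polish space that is strongly consistent for all stationary ergodic data with marginal $\mu$ is qualitatively robust at $\mu$ with respect to a measurable weight. Both results follow from minimax identities between the worst asymptotic error under dependence and the bias under infinitesimal perturbations. The method also shows that the product bound in the strong law for $U$-statistics of Aaronson et al. is necessary.

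**JEL Classification** C13, C14, D81

## 1 Introduction

Suppose that the risk of a position with law $\mu$ is a number $T(\mu)$, and that it is estimated by $T(\widehat m_n)$, where $\widehat m_n$ is the empirical distribution of $n$ observations. One wants the estimate to converge to $T(\mu)$, also for serially dependent data. One also wants it to be robust, meaning that its sampling distribution changes little when $\mu$ is slightly perturbed. Cont et al. [6] showed that coherent risk measures fail the second requirement in Hampel's [11] formulation, which uses the weak topology.

Krätschmer, Schied and Zähle [15, 16] responded by passing to a $\psi$-weak topology, in which a weight function $\psi$ accounts for the tails. For convex risk measures on Orlicz hearts they proved strong consistency for all stationary ergodic data, and $\psi$-robustness under the $\Delta_2$-condition. This leaves a basic question. Robustness becomes easier to achieve whenever the topology is refined. Are the weighted topologies merely a convenient choice, or do they describe a statistical property that can be stated without them?

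We show that they describe consistency under dependence. For every law-invariant monetary risk measure and every law $\mu$, the following are equivalent:

- consistency for regime-switching data;
- consistency for all ergodic data;
- $\psi$-weak continuity for some $\mu$-integrable $\psi$;
- $\psi$-robustness for some such $\psi$, together with consistency for i.i.d. data.

The first two conditions involve a single marginal law and no topology on measures. The weight is produced by the proof. The mechanism is that a rare but persistent regime acts on a sample as a contamination does. By duality, either one integrable weight excludes all harmful contaminations, or there are enough of them to be assembled into a stationary model whose marginal is exactly $\mu$.

The phenomenon is not confined to risk measures or to plug-in estimators. In Hampel's original framework of symmetric estimators that are continuous in the observations, consistency for all ergodic data is equivalent to his continuity condition with respect to a measurable weight. It therefore implies robustness with respect to that weight.

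Earlier results go mostly in the opposite direction. Continuity and integrability conditions yield consistency in [8, 9, 16, 19], and robustness under mixing in [20]. The converses of Hampel's theorem in [15, 16, 17, 21] deduce continuity from robustness together with consistency at nearby laws. We assume neither. The closest results in our direction concern uniform laws of large numbers. Van Handel [12] showed that separable, uniformly bounded universal Glivenko–Cantelli classes are uniformity classes for setwise convergence. Adams and Nobel [3] showed that the uniform mean ergodic theorem either always holds or fails generically; see [2] for another limit on inference from ergodic data. Our category argument is in the tradition of [3, 18]. Our duality lemma rests on Kellerer's theorem [13] and resembles the duality between moduli and plans in [4].

Section 2 states the results, including the application to $U$-statistics. Section 3 contains the duality lemma and the construction of regime-switching models. The main theorems are proved in Section 4, and two elementary lemmas are in the appendix.

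## 2 Statement of the main results

### 2.1 Setup

Let $E$ be a Polish space and $\mu$ a Borel probability measure on $E$. A *word* is an element $x$ of some $E^n$, and $m_x:=\frac1n\sum_i\delta_{x_i}$ is its empirical distribution. For observations $X_1,X_2,\dots$ we put $\widehat m_n:=m_{(X_1,\dots,X_n)}$. "Ergodic" always means stationary and ergodic. Under $\mathbb P_\nu$ the observations are i.i.d. with law $\nu$. The Prohorov metric is $d_{\rm Proh}$.

As in [16], a *weight function* on $\mathbb R^d$ is a continuous $\psi\ge0$ that is at least $1$ outside a compact set. The $\psi$-weak topology is metrized by
$$d_\psi(\nu,\mu):=d_{\rm Proh}(\nu,\mu)+\Big|\int\psi\,d\nu-\int\psi\,d\mu\Big|.$$
Convergence in $d_\psi$ is equivalent to convergence of the integrals of all continuous $f$ with $|f|\le C(1+\psi)$.

On a general space $E$, a *gauge* is a $\mu$-integrable Borel function $\varphi:E\to[0,\infty]$. We put
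$$w_\varphi(\nu,\mu):=\int_0^\infty|\nu(\varphi>s)-\mu(\varphi>s)|\,ds.$$
This is the $L^1$-Wasserstein distance between the laws of $\varphi$ under $\nu$ and $\mu$. It satisfies
$$\Big|\int\varphi\,d\nu-\int\varphi\,d\mu\Big|\le w_\varphi(\nu,\mu)\le\int\varphi\,d|\nu-\mu|.\tag{2.1}$$
A single gauge can encode countably many test functions; see Lemma A.1.

**Definition 2.1.** Let $D$ be $d_\psi$ or $w_\varphi$, and let $\mathcal N$ be a set of laws. Estimators $T_n=T_n(X_1,\dots,X_n)$ are *$D$-robust at $\mu$ in $\mathcal N$* if for every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that
$$\nu\in\mathcal N,\ \ D(\nu,\mu)\le\delta,\ \ n\ge n_0\quad\Longrightarrow\quad d_{\rm Proh}(\mathbb P_\nu\circ T_n^{-1},\mathbb P_\mu\circ T_n^{-1})\le\varepsilon.$$

For $D=d_\psi$ this is the *$\psi$-robustness* of [16, Definition 3.1]. The restriction to uniformly $\psi$-integrating sets made there changes nothing. Indeed, a failure of robustness is witnessed by a $d_\psi$-convergent sequence, and such a sequence is uniformly $\psi$-integrating [16, Lemma A.2].

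### 2.2 Risk measures and regime switching

**Definition 2.2.** A real functional $T$ whose domain contains the finitely supported laws on $\mathbb R^d$ is *tame* if it has the following properties.

**(T1)** For every $\varepsilon>0$ there is $\eta>0$ such that $|T(\sum_ip_i\delta_{x_i})-T(\sum_ip_i\delta_{y_i})|\le\varepsilon$ for all finite probability vectors $p$ and all points, not necessarily distinct, with $\max_i|x_i-y_i|\le\eta$.

**(T2)** Either $T(\sum_ip_i\delta_{x_i})$ is continuous in the strictly positive vector $p$ for every choice of the points, or $d=1$ and $T$ is monotone for the stochastic order.

Let $\rho$ be a law-invariant monetary risk measure, that is, a decreasing and cash-additive one, whose domain contains $L^\infty$ over an atomless probability space. Its risk functional is tame. Condition (T1) holds with $\eta=\varepsilon$, and monotonicity gives (T2). This covers Value at Risk, all distortion risk measures and all law-invariant convex risk measures. The standard deviation and Gini's mean difference are also tame.

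**Definition 2.3.** Let $(C_n)$ be a stationary, irreducible, aperiodic and reversible Markov chain on a countable set of regimes. To each regime $c$ attach a compactly supported law $\sigma_c$. A sequence $(X_n)$ is *regime-switching* if, given $(C_n)$, its terms are independent and $X_n$ has law $\sigma_{C_n}$.

These are simple models of the kind used in econometrics since Hamilton [10], with countably many regimes. They are ergodic.

**Theorem 2.4.** *Let $T$ be tame, let $\mu$ belong to its domain, and let $F$ be the support of $\mu$. The following are equivalent.*

*(a) $T(\widehat m_n)\to T(\mu)$ a.s. for every regime-switching sequence with marginal $\mu$.*

*(b) $T(\widehat m_n)\to T(\mu)$ a.s. for every ergodic sequence with marginal $\mu$.*

*(c) There is a $\mu$-integrable weight function $\psi$ such that $T(\nu_k)\to T(\mu)$ whenever the $\nu_k$ are finitely supported laws on $F$ and $d_\psi(\nu_k,\mu)\to0$.*

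*(d) $T(\widehat m_n)\to T(\mu)$ in $\mathbb P_\mu$-probability, and for some $\mu$-integrable weight function $\psi$ the estimators $T(\widehat m_n)$ are $\psi$-robust at $\mu$ in the set of laws on $F$.*

The restriction to $F$ is void when $\mu$ has full support. It cannot be omitted in general. The worst-case risk measure $-\operatorname{ess\,inf}X$ satisfies (b) at every compactly supported $\mu$, but it does not tolerate contamination to the left of $F$.

Behind Theorem 2.4 is an identity that also gives the exact size of an inconsistency. For a $\mu$-integrable weight function put
$$b(\psi):=\lim_{\delta\downarrow0}\ \sup\{T(\nu):\ \nu\text{ finitely supported on }F,\ d_\psi(\nu,\mu)<\delta\}.$$
By Lemma A.2, every ergodic sequence with marginal $\mu$ satisfies $\limsup_nT(\widehat m_n)\le b(\psi)$ a.s. The best of these bounds is sharp.

**Theorem 2.5.** *Let $T$ be tame and let $\mu$ be any law on $\mathbb R^d$. There is a $\mu$-integrable weight function $\psi$ such that, for every $a<b(\psi)$, some regime-switching sequence with marginal $\mu$ satisfies $\limsup_nT(\widehat m_n)\ge a$ a.s. In particular,*
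$$\sup_{(X_n)}\ \operatorname{ess\,sup}\ \limsup_{n\to\infty}T(\widehat m_n)=\min_\psi b(\psi),$$
*whether the supremum is over regime-switching or over all ergodic sequences with marginal $\mu$.*

The regimes must be allowed to be arbitrarily persistent. The next example shows that i.i.d. data, or data with a prescribed polynomial mixing rate, would not suffice.

**Example 2.6.** Let $\mu((-\infty,-y))=e^{-y}$ for $y\ge0$. Let $\mathcal P$ be a class of ergodic laws with marginal $\mu$ such that, for every half-line $A$ and every $\delta>0$,
$$\lim_{N\to\infty}\ \sup_{P\in\mathcal P}P\Big[\sup_{n\ge N}|\widehat m_n(A)-\mu(A)|>\delta\Big]=0.$$
This holds under a common polynomial bound on the strong mixing coefficients, by Chebyshev's inequality along geometric subsequences.

Choose $N_k$ such that, under every $P\in\mathcal P$, the probability that $\widehat m_n((-\infty,-k-1/k))>e^{-k}$ for some $n\ge N_k$ is at most $2^{-k}$. Choose $r_k\ge k$ with $N_ke^{-r_k}\le2^{-k}$. With ${\rm V@R}_t(\nu):=-\inf\{y:\nu((-\infty,y])>t\}$, define the monetary risk functional
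$$T(\nu):=\sup_{k\ge1}\ \min\big\{{\rm V@R}_{e^{-k}}(\nu)-k,\ {\rm V@R}_{e^{-r_k}}(\nu)-r_k\big\}.$$
Then $T(\mu)=0$. At $\nu=\widehat m_n$, each term of the supremum tends to $0$ a.s. The $k$th term exceeds $1/k$ for some $n$ with probability at most $2^{1-k}$, since for $n<N_k$ this requires an observation below $-r_k$. By Borel–Cantelli, $T(\widehat m_n)\to0$ a.s. under every $P\in\mathcal P$.

Now fix $M>0$ and, for $y>M$, let
$$\nu_y:=(1-e^{M-y})\mu+e^M\mu|_{(-\infty,-y)}.$$
For every $\mu$-integrable weight function, $d_\psi(\nu_y,\mu)\to0$ as $y\to\infty$. Looking at one term with $k\ge y$ gives $\liminf_nT(\widehat m_n)\ge M$ $\mathbb P_{\nu_y}$-a.s. Hence $b(\psi)=\infty$ for every $\psi$. The estimator is robust for no weight, and its asymptotic error under regime switching can be arbitrarily large. $\diamondsuit$

### 2.3 General estimators

Now let $E$ be any Polish space and $S$ a separable metric space. The estimators need not come from a functional. They may, for instance, involve tuning parameters that depend on $n$.

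**Theorem 2.7.** *Let $T_n:E^n\to S$ be continuous and invariant under permutations of the arguments, and let $t\in S$. The following are equivalent.*

*(a) $T_n\to t$ a.s. for every ergodic sequence with marginal $\mu$.*

*(b) There is a gauge $\varphi$ such that $T_{n_k}(x^k)\to t$ whenever $n_k\to\infty$, $x^k\in E^{n_k}$ and $w_\varphi(m_{x^k},\mu)\to0$.*

*In this case $(T_n)$ is $w_\varphi$-robust at $\mu$ in the set of all laws on $E$.*

Condition (b) is Hampel's continuity condition [11] with $w_\varphi$ in place of the Prohorov metric. By (2.1), the conclusion covers gross errors. Sampling from $(1-s)\mu+s\kappa$ is harmless, uniformly in large $n$, as soon as $s(1+\int\varphi\,d\kappa)$ is small.

Again there is an exact identity. Let $\mathcal S(\mu)$ be the compact metrizable space of stationary laws on $E^{\mathbb N}$ with marginal $\mu$, with the weak topology.

**Theorem 2.8.** *Let $G_n:E^n\to\mathbb R$ be lower semicontinuous and permutation invariant. For a gauge $\varphi$ put*
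$$\beta(\varphi):=\lim_{N\to\infty}\ \sup\{G_n(x):\ n\ge N,\ x\in E^n,\ w_\varphi(m_x,\mu)<1/N\}.$$
*Then $\beta:=\inf_\varphi\beta(\varphi)$ is attained. Under every ergodic $P\in\mathcal S(\mu)$ we have $\limsup_nG_n\le\beta$ a.s. Equality holds a.s. for all $P$ in a dense $G_\delta$ subset of $\mathcal S(\mu)$ consisting of ergodic laws.*

So an estimator that violates (b) in Theorem 2.7 fails with probability one for the generic ergodic process.

**Remark 2.9.** The hypotheses and the form of Theorem 2.7 are needed.

(i) *Symmetry.* For $\mu$ uniform on $\{0,1\}$, the mean of the first $\lceil\sqrt n\rceil$ observations satisfies (a) but not (b).

(ii) *Continuity.* Let $\mu$ be uniform on $\mathbb R/\mathbb Z$. Put $T_n(x)=1$ if $n$ is prime and $x$ enumerates a coset of the subgroup of order $n$, and $T_n(x)=0$ otherwise. Along any sequence of observations $T_n=1$ at most once, so (a) holds with $t=0$. For a uniformly chosen coset, $m_x(A)$ has mean $\mu(A)$ and variance $\sum_{j\ne0}|\widehat{1_A}(jn)|^2\to0$. Hence $\mathbb E\,w_\varphi(m_x,\mu)\to0$ for every gauge, and (b) fails.

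(iii) *Infinite gauges.* For $\mu$ uniform on $[-1,1]$, the estimators $\frac1n\sum_i(|x_i|^{-1/2}\wedge n)$ satisfy (a). Replacing $\lceil\sqrt n\rceil$ observations by $0$ shows that (b) forces $\varphi(0)=\infty$. $\diamondsuit$

### 2.4 The strong law for $U$-statistics

For a symmetric Borel kernel $h:\mathbb R^k\to\mathbb R$ let
$$U_n:=\binom nk^{-1}\sum_{i_1<\dots<i_k\le n}h(X_{i_1},\dots,X_{i_k}).$$
Aaronson et al. [1, Theorem U] proved that $U_n\to\int h\,d\mu^{\otimes k}$ a.s. for an ergodic sequence with marginal $\mu$, provided that $|h|$ is bounded by a product of $\mu$-integrable functions and that either $h$ is $\mu^{\otimes k}$-a.e. continuous or the sequence is absolutely regular. Counterexamples for particular kernels are given in [1, 7]. We show that there is one for every kernel without a product bound.

**Theorem 2.10.** *The following are equivalent.*

*(a) There is a gauge $\varphi$ with $|h(y_1,\dots,y_k)|\le\varphi(y_1)\cdots\varphi(y_k)$ on $\{\varphi<\infty\}^k$.*

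*(b) $h\in L^1(\mu^{\otimes k})$, and $U_n\to\int h\,d\mu^{\otimes k}$ a.s. for every stationary absolutely regular sequence with marginal $\mu$.*

*(c) $\sup_n|U_n|<\infty$ a.s. for every such sequence.*

*If $h$ is $\mu^{\otimes k}$-a.e. continuous, "absolutely regular" may be replaced by "ergodic".*

## 3 Some general results

### 3.1 A duality lemma for empirical distributions

We use two classical theorems.

- Kellerer's theorem [13]: for a Borel set $C\subset E^L$, the supremum of $\pi(C)$ over all laws $\pi$ with every marginal equal to $\mu$ is the infimum of $\sum_i\int f_i\,d\mu$ over all integrable Borel functions with $\sum_if_i(x_i)\ge1_C(x)$ everywhere. Since $\sum_i\inf f_i\ge0$, shifting by constants allows us to take $f_i\ge0$.
- Komlós' theorem [14]: every bounded sequence in $L^1(\mu)$ has a subsequence whose Cesàro means converge a.e.

**Lemma 3.1.** *Let $B=\bigcup_nB_n$, where $B_n\subset E^n$ is Borel and permutation invariant. At least one of the following holds.*

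*(i) There is a gauge $\varphi$ with $\int\varphi\,d\mu<1$ and $\int\varphi\,dm_x\ge1$ for all $x\in B$.*

*(ii) For every $\eta>0$ there is a random word $W$ of bounded length with $\mathbb E\,m_W=\mu$ and $\mathbb P[W\in B]>1-\eta$.*

*Proof.* Let $C_N\subset E^{N!}$ consist of the words obtained by repeating a word from $B_1\cup\dots\cup B_N$. This set is Borel and invariant under cyclic shifts. Let $v_N$ be the supremum in Kellerer's theorem for $C_N$.

Suppose that $\sup_Nv_N=1$. Draw a word from a law $\pi$ with marginals $\mu$ and $\pi(C_N)>1-\eta$. If it lies in $C_N$, replace it by the shortest word in $B$ of which it is a repetition. This preserves its empirical distribution and proves (ii).

Otherwise there is $c<1$ with $v_N<c$ for all $N$. For each $N$ take $f_i\ge0$ as in Kellerer's theorem with $\sum_i\int f_i\,d\mu\le c$, and put $\varphi_N:=\sum_if_i$. Averaging over cyclic shifts gives $\int\varphi_N\,dm_x\ge1$ for $x\in C_N$, and hence for $x\in B_1\cup\dots\cup B_N$.

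Let $\bar\varphi_j$ be a.e. convergent Cesàro means of a subsequence, and define $\varphi:=\limsup_j\bar\varphi_j$ at every point. By Fatou's lemma, $\int\varphi\,d\mu\le c$. For $x\in B$, integration with respect to $m_x$ is a finite sum, so
$$\int\varphi\,dm_x\ge\limsup_j\int\bar\varphi_j\,dm_x\ge1.\qquad\square$$

### 3.2 Regime switching on a countable alphabet

Let $I$ be a countable set of letters and $p$ a probability vector on $I$ with all $p_i>0$. We write $|\cdot|$ for the $\ell^1$-norm. A set $\mathcal B$ of finitely supported probability vectors is *open in faces* if, with each $\kappa$, it contains all probability vectors carried by $\operatorname{supp}\kappa$ that are sufficiently close to $\kappa$.

**Proposition 3.2.** *If $\mathcal B$ is open in faces, at least one of the following holds.*

*(I) There are a finite $I_0\subset I$, a number $\delta>0$ and $\varphi:I\to[0,\infty)$ with $\sum_i\varphi_ip_i<1$ such that no $\kappa\in\mathcal B$ satisfies*
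$$|\kappa_i-p_i|<\delta\ \text{ for all }i\in I_0,\qquad\sum_i\varphi_i\kappa_i<1.\tag{3.1}$$

*(II) There is a regime-switching sequence with marginal $p$ for which, almost surely, $\widehat m_n\in\mathcal B$ infinitely often.*

*Proof.* Suppose that (I) fails. Given $I_0$ and $\delta$, apply Lemma 3.1 to the words $x$ with $m_x\in\mathcal B$ and $|m_x(\{i\})-p_i|<\delta$ on $I_0$. Alternative (i) would give (I), since the rational vectors are dense in each face and $\mathcal B$ is open in faces. So (ii) holds. There are only countably many words. Thus for every $\eta>0$ there are finitely many $\kappa^l\in\mathcal B$ and $a_l>0$ with
$$|\kappa^l_i-p_i|<\delta\ \text{ on }I_0,\qquad1-\eta\le\sum_la_l\le1,\qquad\sum_la_l\kappa^l\le p.\tag{3.2}$$

*Step 1: a decomposition of $p$.* We construct finitely supported vectors $0=\lambda_0\le\lambda_1\le\cdots$, each strictly smaller than $p$ in every coordinate. Put $s_j:=1-|\lambda_j|>0$.

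Given $\lambda_{j-1}$, let $I_0$ be its support. Choose $\delta>0$ with $\lambda_{j-1}+\delta\le p$ on $I_0$, and $\eta\in(0,\frac12]$ with $\eta\lambda_{j-1}\le\frac12(p-\lambda_{j-1})$. Let $\kappa^{jl}$ and $a_{jl}$ be given by (3.2). The vectors
$$\gamma^{jl}:=\kappa^{jl}-\lambda_{j-1}$$
are nonnegative and have mass $s_{j-1}$. Moreover,
$$\sum_la_{jl}\gamma^{jl}\le p-(1-\eta)\lambda_{j-1}\le\tfrac32(p-\lambda_{j-1}).$$
Hence $\lambda_j:=\lambda_{j-1}+\frac12\sum_la_{jl}\gamma^{jl}$ is again strictly smaller than $p$. Since $|\lambda_j|-|\lambda_{j-1}|\ge s_{j-1}/4$, we have $s_j\to0$ and $\lambda_j\uparrow p$.

*Step 2: the model.* The regimes are the pairs $c=(j,l)$, and $j$ is called the level of $c$. Put
$$\pi_c:=\tfrac12s_{j-1}a_{jl},\qquad\sigma_c:=\gamma^{jl}/s_{j-1}.$$
Then $\sum_c\pi_c=1$ and $\sum_c\pi_c\sigma_c=p$. Integers $L_j\ge2$ will be chosen in Step 3, and we write $L_c:=L_j$. In regime $c$ the chain stays put with probability $1-1/L_c$. Otherwise it draws a fresh regime $c'$ with probability proportional to $\pi_{c'}/L_{c'}$. All transition probabilities are positive, and $\pi$ satisfies detailed balance. We obtain a regime-switching sequence with marginal $p$.

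This sequence can be realized as follows. An *episode* of type $c$ is a word whose length is geometric with mean $L_c$ and whose letters are i.i.d. with law $\sigma_c$. On an auxiliary time axis, let independent episodes of each type $c$ arrive according to independent Poisson processes with rates $\pi_c/L_c$. The total rate is finite. Write down an independent initial episode whose type has law $\pi$, followed by the other episodes in order of arrival.

*Step 3: the holding times.* Let $N_j(t)$ be the vector of letter counts in the episodes of level at most $j$ that arrive in $(0,t]$. It is carried by $\operatorname{supp}\lambda_j$, and $N_j(t)/t\to\lambda_j$ a.s. by the strong law.

Let the first episode of level $j$ arrive at time $\tau_j$, with type $(j,l_j)$ and length $D_j$. Set $\tau_0:=0$. Regard the letters of this episode as the beginning of an infinite conditionally i.i.d. sequence, and let $H_j$ be the count vector of the first $\lceil s_{j-1}\tau_j\rceil$ letters of that sequence.

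Choose $\varepsilon_j\in(0,\frac16]$ such that, for every $l$, all probability vectors carried by $\operatorname{supp}\kappa^{jl}$ and within $6\varepsilon_j$ of $\kappa^{jl}$ belong to $\mathcal B$. Consider the conditions
$$\tau_j>\max\{\tau_{j-1},\,j/\varepsilon_j\},\qquad\Big|\frac{N_{j-1}(\tau_j)}{\tau_j}-\lambda_{j-1}\Big|\le\varepsilon_j,\qquad\Big|\frac{H_j}{\tau_j}-\gamma^{jl_j}\Big|\le\varepsilon_j.\tag{3.3}$$
They involve only levels up to $j$. The time $\tau_j$ is independent of the lower levels and of the type and letters of its episode, and it tends to infinity in probability as $L_j\to\infty$. We can therefore choose $L_1,L_2,\dots$ successively so that (3.3) fails with probability at most $2^{-j}$. Almost surely, (3.3) then holds for all large $j$.

*Step 4: visits to $\mathcal B$.* The events $A_j:=\{s_{j-1}\tau_j\le L_j\le D_j\}$ are independent. Since $\tau_j$ is exponential with rate at least $s_{j-1}/(4L_j)$,
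$$\mathbb P[A_j]\ge(1-e^{-1/4})(1-1/L_j)^{L_j-1}\ge(1-e^{-1/4})e^{-1}.$$
So almost surely infinitely many $A_j$ occur.

Take such a $j$, so large that (3.3) holds from $j$ on and that the initial episode has at most $j$ letters, all in $\operatorname{supp}\lambda_{j-1}$. No episode of a higher level arrives before $\tau_j$. Stop the sequence after $\lceil s_{j-1}\tau_j\rceil$ letters of the episode arriving at $\tau_j$; this is possible on $A_j$. Let $n$ be the number of letters written.

The vector $n\widehat m_n$ is the sum of the counts of the initial episode, $N_{j-1}(\tau_j)$ and $H_j$. It is carried by $\operatorname{supp}\kappa^{jl_j}$, and (3.3) gives
$$|n\widehat m_n/\tau_j-\kappa^{jl_j}|\le3\varepsilon_j.$$
Consequently $|\widehat m_n-\kappa^{jl_j}|\le6\varepsilon_j$, so that $\widehat m_n\in\mathcal B$. Also $n\ge\tau_j/2\ge j$. This proves (II). $\square$

## 4 Proofs of the results in Section 2

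We first record how (T2) is used.

**Lemma 4.1.** *Let $T$ be tame, let $(z_i)_{i\in I}$ be points of $\mathbb R^d$, and put $\widetilde T(\kappa):=T(\sum_i\kappa_i\delta_{z_i})$. For every $a\in\mathbb R$ there is a set $\mathcal B\subset\{\widetilde T>a\}$, open in faces, such that each finitely supported $\kappa$ with $\widetilde T(\kappa)>a$ is a limit of elements of $\mathcal B$ with the same support as $\kappa$.*

*Proof.* Let $\mathcal B$ consist of those $\kappa$ for which $\widetilde T>a$ at all probability vectors carried by $\operatorname{supp}\kappa$ and sufficiently close to $\kappa$. This set is open in faces. If $T$ is continuous in the weights, it equals $\{\widetilde T>a\}$.

Let $T$ be increasing and $\widetilde T(\kappa)>a$. Choose $i\in\operatorname{supp}\kappa$ with maximal $z_i$, and put $\kappa^s:=(1-s)\kappa+s\delta_i$ for $0<s<1$. Wherever the distribution function associated with $\kappa$ lies in $(0,1)$, the one associated with $\kappa^s$ is strictly smaller. These finitely many strict inequalities persist near $\kappa^s$. Hence $\kappa^s\in\mathcal B$, and we let $s\downarrow0$. For decreasing $T$ use the minimal $z_i$. $\square$

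*Proof of Theorem 2.5.* Let $b^*\in[-\infty,\infty]$ be the supremum of all $a$ for which some regime-switching sequence with marginal $\mu$ has $\limsup_nT(\widehat m_n)\ge a$ a.s. We must find $\psi$ with $b(\psi)\le b^*$, and we may assume $b^*<\infty$.

Fix $a>b^*$ and $\varepsilon>0$ with $a-2\varepsilon>b^*$. Take $\eta$ from (T1). Choose a locally finite continuous partition of unity $(u_i)$ on $\mathbb R^d$ whose supports have diameter at most $\eta$. Let $I$ be the set of indices with $p_i:=\int u_i\,d\mu>0$. The other $u_i$ vanish on $F$. For $i\in I$ choose $z_i$ with $u_i(z_i)>0$. Let $\mathcal B$ be the set from Lemma 4.1 at level $a-\varepsilon$, and apply Proposition 3.2.

Suppose that (II) holds. Replace each letter $i$ of the sequence by an independent draw from $u_i\mu/p_i$. The result is a regime-switching sequence on $\mathbb R^d$ with marginal $\mu$. Each observation lies within $\eta$ of the corresponding $z_i$. By (T1), $T(\widehat m_n)>a-2\varepsilon$ infinitely often a.s. This contradicts the definition of $b^*$.

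So (I) holds. Its inequalities are strict, so Lemma 4.1 gives $\widetilde T(\kappa)\le a-\varepsilon$ for every finitely supported $\kappa$ satisfying (3.1). The function $g:=\sum_{i\in I}\varphi_iu_i$ is continuous and $\int g\,d\mu<1$.

For a finitely supported law $\nu$ on $F$ put $\kappa_i:=\int u_i\,d\nu$. Moving the mass $\nu(\{x\})u_i(x)$ from $x$ to $z_i$ shows that $|T(\nu)-\widetilde T(\kappa)|\le\varepsilon$. Therefore
$$\Big|\int u_i\,d\nu-\int u_i\,d\mu\Big|<\delta\ \ (i\in I_0)\quad\text{and}\quad\int g\,d\nu<1\qquad\Longrightarrow\qquad T(\nu)\le a.\tag{4.1}$$

Carry this out for a sequence $a_k\downarrow b^*$, obtaining functions $g_k$. Choose continuous $\chi_k:\mathbb R^d\to[0,1]$ that vanish on the ball of radius $k$, equal $1$ outside a compact set, and satisfy $\int\chi_kg_k\,d\mu\le2^{-k}$. Then
$$\psi:=1+\sum_k\chi_kg_k$$
is a locally finite sum, and hence a $\mu$-integrable weight function. Each $g_k$ is bounded by $\psi$ plus a constant. Thus the hypotheses of (4.1) for $a_k$ hold in a $d_\psi$-neighbourhood of $\mu$. It follows that $b(\psi)\le a_k$ for all $k$. $\square$

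*Proof of Theorem 2.4.* (b)$\Rightarrow$(a) is clear, and (c)$\Rightarrow$(b) follows from Lemma A.2(i).

(a)$\Rightarrow$(c): Apply Theorem 2.5 to the tame functionals $T$ and $-T$. By (a), the resulting bounds are at most $T(\mu)$ and $-T(\mu)$. The sum of the two weight functions satisfies (c).

(c)$\Rightarrow$(d): Let $\nu_k$ be laws on $F$ with $d_\psi(\nu_k,\mu)\to0$, and let $n_k\to\infty$. By Lemma A.2(ii) and (c), the law of $T(\widehat m_{n_k})$ under $\mathbb P_{\nu_k}$ tends to $\delta_{T(\mu)}$. This includes the case $\nu_k=\mu$, and (d) follows.

(d)$\Rightarrow$(c): Suppose that (c) fails for the weight in (d). Replacing $T$ by $-T$ if necessary, we find $\varepsilon\in(0,\frac12)$ and finitely supported $\nu_k$ on $F$ with $d_\psi(\nu_k,\mu)\to0$ and $T(\nu_k)>T(\mu)+3\varepsilon$. By Lemma 4.1 we may perturb the $\nu_k$ so that this inequality also holds for all nearby laws with the same support. For each $k$ we then have
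$$\mathbb P_{\nu_k}[T(\widehat m_n)>T(\mu)+3\varepsilon]\to1,\qquad\mathbb P_\mu[T(\widehat m_n)>T(\mu)+\varepsilon]\to0.$$
The Prohorov distance of the two sampling distributions eventually exceeds $\varepsilon$. This contradicts robustness. $\square$

*Proof of Theorem 2.8.* Lemma A.1, applied to a minimizing sequence of gauges, shows that the infimum is attained. The upper bound follows from Lemma A.2(i).

The ergodic laws form a dense $G_\delta$ in $\mathcal S(\mu)$; compare [18]. They form a $G_\delta$ because ergodicity means that, for each function in a suitable countable family of bounded continuous cylinder functions, the variances of its ergodic averages have infimum zero. For density, concatenate independent copies of the first $n$ coordinates of a given process and shift by a uniform random phase. The resulting law is ergodic, has marginal $\mu$, and converges to the given law as $n\to\infty$.

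For rational $a<\beta$ and $N\in\mathbb N$ put
$$\mathcal U_{a,N}:=\{Q\in\mathcal S(\mu):\ Q[G_n>a\text{ for some }n\ge N]>1-1/N\}.$$
This set is open by lower semicontinuity and the portmanteau theorem. A law in all these sets has $\limsup_nG_n\ge\beta$ a.s. By Baire's theorem it remains to approximate an ergodic $P\in\mathcal S(\mu)$ by elements of $\mathcal U_{a,N}$.

For a finite Borel partition $\mathcal A$ of $E$ and $k\in\mathbb N$, let $\|Q-P\|$ be the $\ell^1$-distance between the probabilities that $Q$ and $P$ give to the cells of $\mathcal A^k$ in the first $k$ coordinates. It suffices to make $\|Q-P\|$ small for arbitrary $\mathcal A$ and $k$. Indeed, the marginal is fixed, and $\mathcal A$ can be chosen to consist of cells of small diameter and one cell of small $\mu$-measure.

For a word $x$, let $P_x$ be the law of its periodic extension with uniform random phase. Its marginal is $m_x$. Fix $\eta\in(0,1/N)$. By the ergodic theorem there are $y\in E^{\mathbb N}$ and $N'\ge N$ such that $y^n:=(y_1,\dots,y_n)$ satisfies $\|P_{y^n}-P\|\le\eta$ for all $n\ge N'$. Apply Lemma 3.1 to
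$$B:=\bigcup_{n\ge N'}\Big\{x\in E^n:\ G_n(x)>a,\ \sum_{A\in\mathcal A}|m_x(A)-\mu(A)|<\eta\Big\}.$$
Under alternative (i), Lemma A.1 would combine $\varphi$ and the indicators of the cells into a gauge $\varphi'$ with $\beta(\varphi')\le a$. This is impossible since $a<\beta$. So there is a random word $W$ with $\mathbb E\,m_W=\mu$ and $\mathbb P[W\in B]>1-\eta$.

If $W\in B$ has length $n$, its cell frequencies are within $2\eta$ of those of $y^n$ in $\ell^1$. We can thus permute $W$ so that $W_i$ and $y_i$ lie in different cells for at most $\eta n$ indices. Then $\|P_W-P_{y^n}\|\le2k\eta$. The law $Q:=\mathbb E\,P_W$ belongs to $\mathcal S(\mu)$ and satisfies $\|Q-P\|\le(2k+3)\eta$. Under $P_W$ the first $n$ observations are a permutation of $W$, so $G_n>a$ whenever $W\in B$. Hence $Q\in\mathcal U_{a,N}$. $\square$

*Proof of Theorem 2.7.* Apply Theorem 2.8 to $G_n:=\operatorname{dist}(T_n,t)$. Both (a) and (b) say that $\beta=0$. Robustness follows from (b) and Lemma A.2(ii), as in the proof of (c)$\Rightarrow$(d) above. $\square$

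*Proof of Theorem 2.10.* The implication (a)$\Rightarrow$(b) is the quoted theorem of [1], applied after setting $h=0$ outside $\{\varphi<\infty\}^k$. The implication (b)$\Rightarrow$(c) is trivial. The last assertion will follow from [1] as well, because absolutely regular sequences are ergodic. So we assume that (a) fails and disprove (c).

For $M>0$, let $B^M$ be the set of words $x\in\mathbb R^n$, $n\in\mathbb N$, with the following property: there are disjoint nonempty sets $J_1,\dots,J_k\subset\{1,\dots,n\}$ such that $x$ has a constant value $y_i$ on $J_i$ and
$$|h(y_1,\dots,y_k)|\prod_i|J_i|\ge Mn^k.$$
This set is Borel and invariant under permutation and repetition.

Suppose that alternative (i) of Lemma 3.1 holds for $B^M$. Choose $z$ with $c:=1-\varphi(z)>0$. Given $y_1,\dots,y_k\in\{\varphi<\infty\}$, choose rational $s_i$ with
$$\frac c{4k}\le s_i(1+\varphi(y_i))\le\frac c{2k}.$$
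Form a word $x$ with a proportion $s_i$ of copies of $y_i$ and the remaining letters equal to $z$. Then $\int\varphi\,dm_x<1$, so $x\notin B^M$. Thus
$$|h(y_1,\dots,y_k)|\le M(4k/c)^k\prod_i(1+\varphi(y_i)),$$
and (a) holds, contrary to assumption.

So alternative (ii) holds for every $M$. Put $M_j:=j2^k4^{jk}$. After repeating words, we obtain random words $W_j$ of deterministic lengths $n_j$ with $\mathbb E\,m_{W_j}=\mu$ and $\mathbb P[W_j\in B^{M_j}]\ge\frac12$.

A block of level $j\ge1$ is formed from a copy of $W_j$. If $W_j\in B^{M_j}$, take the first admissible $(J_1,\dots,J_k)$ in a fixed enumeration; otherwise take these sets empty. Let $J_0$ be the set of remaining positions. Delete each of $J_0,\dots,J_k$ independently with probability $\frac12$. A block of level $0$ is a single draw from $\mu$. Choose level $j\ge1$ with probability $q_j:=2^{-j-1}/n_j$, and level $0$ otherwise. The mean length of a block is at most $2$, and its expected counting measure is a multiple of $\mu$.

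Concatenate i.i.d. blocks. Precede them by an independent length-biased block read from a uniform position, and let $t_0$ be the length of this initial piece. The sequence is stationary with marginal $\mu$. The unread part of the current block is a positive Harris recurrent chain, and it is aperiodic because blocks of length one occur. Hence the sequence is absolutely regular [5, Section 3].

Let $t_j$ be the time at which the first block of level $j$ after $t_0$ ends. By Wald's identity, $\mathbb E[t_j-t_0]\le2/q_j=2^{j+2}n_j$. Therefore
$$\mathbb P[t_j>4^jn_j]\to0.\tag{4.2}$$

Condition on everything before this block, on its word $W_j\in B^{M_j}$, and on whether $J_0$ is deleted. For $K\subset\{1,\dots,k\}$, let $\Sigma(K)$ be the sum of $h$ over all $k$-element sets of times up to $t_j$ when, among $J_1,\dots,J_k$, exactly those indexed by $K$ are retained. In the alternating sum only the sets meeting each of $J_1,\dots,J_k$ survive:
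$$\sum_K(-1)^{k-|K|}\Sigma(K)=h(y_1,\dots,y_k)\prod_{i=1}^k|J_i|.$$
So $|\Sigma(K)|\ge2^{-k}M_jn_j^k$ for at least one $K$, which has conditional probability $2^{-k}$. Together with (4.2) this gives
$$\liminf_{j\to\infty}\mathbb P\Big[\sup_n|U_n|\ge j\Big]\ge2^{-k-1}.$$
Thus (c) fails. $\square$

## Appendix A: Auxiliary results on gauges

**Lemma A.1.** *For gauges $\varphi_1,\varphi_2,\dots$ there is a gauge $\varphi$ such that $w_\varphi(\nu_n,\mu)\to0$ implies $w_{\varphi_j}(\nu_n,\mu)\to0$ for every $j$.*

*Proof.* Choose $c_j>0$ such that $g:=\sum_jc_j\varphi_j$ is $\mu$-integrable. Let $A_1,A_2,\dots$ enumerate the sets $\{\varphi_j>q\}$ with $q$ rational, and put
$$\varphi:=2\lceil g\rceil+\sum_k2\cdot3^{-k}1_{A_k}.$$
The finite values of $\varphi$ on $A_k$ and on its complement are at distance at least $3^{-k}$. So on $\{\varphi<\infty\}$ the indicator $1_{A_k}$ is a Lipschitz function of $\varphi$. Hence $w_\varphi(\nu_n,\mu)\to0$ implies $\nu_n(A_k)\to\mu(A_k)$.

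By monotonicity, $\nu_n(\varphi_j>s)\to\mu(\varphi_j>s)$ for almost every $s$. These functions of $s$ are dominated by $\nu_n(\varphi>c_js)$, which converge in $L^1(ds)$. They therefore converge in $L^1(ds)$ too. $\square$

**Lemma A.2.** *Let $D$ be $w_\varphi$ for a gauge $\varphi$, or $d_\psi$ for a $\mu$-integrable weight function $\psi$.*

*(i) $D(\widehat m_n,\mu)\to0$ a.s. for every ergodic sequence with marginal $\mu$.*

*(ii) If $D(\nu_k,\mu)\to0$ and $n_k\to\infty$, then $\mathbb P_{\nu_k}[D(\widehat m_{n_k},\mu)>\delta]\to0$ for every $\delta>0$.*

*Proof.* (i) For $w_\varphi$, apply Birkhoff's theorem to $\varphi$ and to the sets $\{\varphi>q\}$ with $q$ rational, and use Scheffé's lemma. For $d_\psi$, apply it to $\psi$ and to a countable convergence-determining family of bounded continuous functions.

(ii) Coupling the values of $\varphi$ optimally in each coordinate gives
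$$\mathbb E_\nu\,w_\varphi(\widehat m_n,\mu)\le w_\varphi(\nu,\mu)+\int_0^\infty\mathbb E_\mu|\widehat m_n(\varphi>s)-\mu(\varphi>s)|\,ds.$$
The last integrand tends to zero and is at most $2\mu(\varphi>s)$. This proves the claim for $w_\varphi$.

If $d_\psi(\nu_k,\mu)\to0$, the laws of $\psi$ converge weakly together with their means, so $w_\psi(\nu_k,\mu)\to0$. The first case and (2.1) then control $\int\psi\,d\widehat m_{n_k}$. For bounded continuous $f$, Chebyshev's inequality gives $\int f\,d\widehat m_{n_k}\to\int f\,d\mu$ in probability. A countable convergence-determining family now controls the Prohorov distance. $\square$
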